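# Learning Halfspaces with Arbitrary Weights in an Infinite Attribute Space when Rare Attributes Are Weakly Correlated

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Blum's infinite attribute model, an example lists the few attributes it has, and the learner's running time may not depend on the size of the vocabulary. We show that halfspaces with arbitrary weights, and in particular decision lists, can be learned in this model from random examples in polynomial time, provided that the distribution satisfies a condition on pairs of attributes. Every distribution satisfies $P(a,a')\le (P(a)P(a'))^{1/2}$. It suffices that, up to a polynomial factor, this hold for distinct attributes with some fixed exponent greater than $1/2$. No margin is assumed, and attributes may carry arbitrary integer values. Under a similar condition on pairs of atomless real features, we also learn thresholded sums of decision stumps with arbitrary weights. Blum's question about arbitrary example sequences is not settled here.

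**Keywords:** Infinite attribute model, halfspaces, decision lists, outlier removal.

## 1 Introduction

Suppose documents are described by keywords and classified by adding the weights of their keywords and comparing the sum with a threshold. Each document has at most $n$ keywords, and only $r$ keywords have nonzero weight. We would like to learn the classifier in time polynomial in $n$ and $r$, however many keywords exist.

Blum (1992) introduced this setting, learned disjunctions and K-CNF in it, and asked whether decision lists can be learned. Halfspaces with polynomially bounded integer weights can be handled by Winnow (Littlestone, 1988; Blum et al., 1995). But decision lists already need exponential weights, and general halfspaces can need weights $r^{\Omega(r)}$ (Håstad, 1994). Over a fixed vocabulary, linear programming deals with such weights, at a cost that grows with the vocabulary.

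The obvious remedy is to keep only the attributes of frequency at least $p$. This leaves up to $n/p$ attributes and makes up to an $rp$ fraction of the labels look wrong. In the absence of a margin, linear programming and outlier removal tolerate a fraction of wrong labels roughly inverse to the dimension. Here the product of the two is $nr$, for every choice of $p$.

For parities this obstacle appears to be real. The weak pseudorandom function proposed by Boyle et al. (2020) is a parity of few attributes over sparse examples, in which any two attributes are independent or mutually exclusive. If it is secure, parities cannot be learned in polynomial time even under that simple distribution.

We show that halfspaces behave differently. They can be learned from random examples in polynomial time whenever there is one polynomially wide band of inverse-polynomial frequencies in which no attribute makes another one likely (Theorem 2). Nothing is assumed about attributes outside the band, or about dependencies among three or more attributes.

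The idea is to separate the dimension into two parts. In most directions, the second-moment matrix of the retained attributes is well conditioned, and a linear function in those directions cannot concentrate on the examples of a discarded attribute. The other directions may be exponentially ill conditioned, but there are far fewer than $1/(rp)$ of them. We remove outliers with respect to these directions only. The directions change as examples are removed, and the main step is a potential argument showing that the process stops early.

Outlier removal with a determinant potential comes from Blum et al. (1998) and Dunagan and Vempala (2004). Predicting where a convex program's solution is large, and recursing on the rest, follows Diakonikolas et al. (2019) and Rivest (1987). Kelner et al. (2023) treat a few outlying eigenvalues separately in sparse regression.

Three earlier results have related aims. Klivans and Servedio (2006) learn decision lists under all distributions, with sample and time bounds exponential in about $r^{1/3}$. Long and Servedio (2006) learn sparse halfspaces attribute-efficiently when the joint distribution of the relevant variables has small $L_2$ norm. Chandrasekaran et al. (2025) solve sparse regression for arbitrary designs when the target's support is random. Our target is arbitrary, and our assumption concerns only pairs of attributes.

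## 2 The model

An *example* is a set of at most $n$ attributes from a countable set. Each attribute present has a nonzero integer value of absolute value less than $2^b$, and absent attributes have value 0. In Blum's model all values present are 1, so $b=1$.

The target $f_T(x)$ is $+1$ if $\sum_{a\in R}w_ax_a\ge\theta$ and $-1$ otherwise. Here $|R|\le r$, and the weights and threshold are arbitrary reals. A decision list of length $r$, with negated or unnegated tests, has this form.

We use the PAC criterion (Valiant, 1984) in place of Blum's mistake bound. The learner knows $n,r,b$ and receives independent labeled examples from an unknown distribution. With probability at least $0.9$, it must output an efficiently computable hypothesis of error at most $\varepsilon$, where $0<\varepsilon\le1$. Time bounds omit a polynomial factor in the length of attribute names.

Write $P(a)$ for the probability that $a$ is present, and $P(a,a')$ for the probability that both $a$ and $a'$ are present.

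**Definition 1** *A distribution is* $(p,\delta)$-loose *if, for all distinct attributes $a,a'$,*
$$P(a,a')\le \frac{\delta}{p}\,\max\{P(a),p\}\,\max\{P(a'),p\}.$$

Every distribution is $(p,1)$-loose. Since $P(a,a')\le\min\{P(a),P(a')\}$, a pair can violate the condition only if both frequencies lie between $\delta p$ and $p/\delta$. It is therefore enough that $P(a'\mid a)\le\delta$ for distinct attributes in this band. The definition places no restriction on the values.

## 3 Learning algorithms

We first solve a problem about a fixed table of examples. The next two sections reduce learning problems to it.

Fix integers $n,r,U\ge1$ and a rational $0<\varepsilon\le1$, and set
$$\rho=\frac{\varepsilon}{4n},\qquad K=\frac{512n^2}{\varepsilon^2},\qquad \tau=\Big(\frac{\varepsilon}{400rK}\Big)^2,\qquad V=\frac{160n^2U}{\varepsilon},$$
$$\lambda=\frac{\varepsilon^2}{16nV^2},\qquad H=\lceil\ln(1+1/\lambda)\rceil,\qquad \delta_0=\frac{\tau^2}{H}.$$
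Note that $1/\delta_0$ is polynomial in $n,r,1/\varepsilon$ and $\log U$. For a rational $0<p\le\delta_0$, set
$$\Theta=K\tau/p,\qquad \beta=3K/p.$$

A *table* has $m\ge2/(\rho p)$ rows $x\in\mathbb Q^F$, each with a label $y=\pm1$. A row has at most $n$ nonzero entries, all with absolute value in $[1/2,1]$. Each column $a\in F$ comes with a rational $\pi_a\ge p$, and $\sum_a\pi_a\le n$. Thus $|F|\le n/p$.

Let $\mu$ be the uniform distribution on rows and $E$ its expectation. We identify a column with the set of rows in which it is nonzero.

**Definition 2** *A table is* admissible *if the following hold.*

*(A) For distinct columns, $\mu(a\cap a')\le(\delta_0/p)\pi_a\pi_{a'}$.*

*(B) There are at most $r$ sets of rows $N_i$, called* exceptions*, each with $\mu(N_i)\le5p$. An exception may* own *one column, which must equal it as a set of rows. Every column $a$ that $N_i$ does not own satisfies $\mu(N_i\cap a)\le\delta_0\pi_a$.*

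*(C) Some $w^0\in[-U,U]^F$ satisfies $y\,(w^0\cdot x)\ge1$ on every row outside the exceptions.*

The algorithm is not told the exceptions, and their labels are arbitrary. Ownership will be needed only in Section 5.

### 3.1 Removing outliers

The following procedure receives a set $Y$ of rows with $\mu(Y)\ge\varepsilon$. It maintains a subset $Z$ and a set of *live* columns, such that all rows of $Z$ vanish on the other, *dead*, columns.

For a row $x$, let $v$ be the vector with coordinates $x_a/\sqrt{\pi_a}$ for live $a$. Define
$$A=E[\mathbf 1_Z\,vv^{\mathsf T}]+\lambda I,\qquad \ell(x)=v^{\mathsf T}\big(A^{-1}-(A+\tau I)^{-1}\big)v.$$
The usual outlier score is $v^{\mathsf T}A^{-1}v$. Our subtraction cancels most of its contribution from eigenvalues well above $\tau$.

REMOVE-OUTLIERS

1. Let $Z\leftarrow Y$ and make all columns live.

2. While some live column $a$ has $\mu(Z\cap a)<\rho\pi_a$, delete its rows from $Z$ and declare it dead.

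3. If some row of $Z$ has $\ell(x)>\Theta$, delete that one row and go back to 2. Otherwise stop.

For each column put
$$\chi_a=\frac{\delta_0}{p}\sum_{a'\ne a}\mu(a\cap a'),\qquad q_a=\frac{16\tau}{\rho}+\frac{256H\chi_a}{\rho^2}.$$
These numbers do not change during the procedure. Rows have at most $n$ nonzero entries, so $\sum_a\chi_a\le\delta_0n^2/p$. Since $\tau\le\varepsilon/(64n^2)$, we get
$$\sum_{a\in F}q_a\le\frac{64n^2\tau}{\varepsilon p}+\frac{4096n^4\tau^2}{\varepsilon^2p}\le\frac{128n^2\tau}{\varepsilon p}=\frac{\varepsilon\Theta}{4}.\tag{1}$$

**Lemma 1** *If $a$ is live and $\mu(Z\cap a)\ge\rho\pi_a/2$, then $[\ln(I+\tau A^{-1})]_{aa}\le q_a$.*

**Proof:** Fix an orthonormal eigenbasis of $A$. Choose an eigenvector with probability equal to the square of its $a$-th coordinate, and let $t$ be its eigenvalue. The quantity to be bounded is the mean of $\ln(1+\tau/t)$.

The mean of $t$ is $A_{aa}\ge\rho/8$. By (A), its variance is
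$$\sum_{a'\ne a}A_{aa'}^2\le\sum_{a'\ne a}\frac{\mu(a\cap a')^2}{\pi_a\pi_{a'}}\le\chi_a.$$
Chebyshev's inequality shows that $t<\rho/16$ with probability at most $256\chi_a/\rho^2$. In that case $\ln(1+\tau/t)\le H$, because $t\ge\lambda$. Otherwise $\ln(1+\tau/t)\le16\tau/\rho$. ∎

**Lemma 2** *REMOVE-OUTLIERS ends with $\mu(Z)\ge\varepsilon/2$.*

**Proof:** Each column dies at most once, so step 2 deletes total measure at most $\rho\sum_a\pi_a\le\varepsilon/4$. To bound step 3, we use the potential
$$\Psi(A)=\ln\det(I+\tau A^{-1})=\ln\det(A+\tau I)-\ln\det A\ge0.$$

Consider a deletion in step 3. Let $s=v^{\mathsf T}A^{-1}v/m$ and $s'=v^{\mathsf T}(A+\tau I)^{-1}v/m$. The new matrix $A'=A-vv^{\mathsf T}/m$ is positive definite, so $0\le s'\le s<1$. The determinant formula for a rank-one update gives
$$\Psi(A')-\Psi(A)=\ln(1-s')-\ln(1-s)\ge s-s'>\Theta/m.\tag{2}$$
Before this deletion, every live column had $\mu(Z\cap a)\ge\rho\pi_a$. As $1/m\le\rho p/2$, Lemma 1 applies to $A'$ at every live column.

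Now suppose the ensuing step 2 kills a set $D$ of columns and leaves a set $L$ alive, with matrix $A''$. The surviving rows vanish on $D$, so $A'\succeq A''\oplus\lambda I_D$. Inverting and restricting to $L$ gives $(A'^{-1})_{LL}\preceq A''^{-1}$.

Put $G=I+\tau A'^{-1}$. Jacobi's identity for complementary minors yields
$$\Psi(A'')\ge\ln\det G_{LL}=\ln\det G+\ln\det\big((G^{-1})_{DD}\big).$$
Take an orthonormal eigenbasis $e_1,e_2,\ldots$ of $(G^{-1})_{DD}$, padded with zeros on $L$. By Jensen's inequality, $\ln(e_j^{\mathsf T}G^{-1}e_j)\ge-e_j^{\mathsf T}(\ln G)e_j$. Summing over $j$ and using Lemma 1,
$$\Psi(A'')\ge\Psi(A')-\sum_{a\in D}(\ln G)_{aa}\ge\Psi(A')-\sum_{a\in D}q_a.\tag{3}$$

The potential is nonnegative after the first execution of step 2. At termination it is the trace of $\ln(I+\tau A^{-1})$, which by Lemma 1 is at most the sum of $q_a$ over live columns. So if step 3 deletes $k$ rows, (2) and (3) imply $k\Theta/m\le\sum_{a\in F}q_a$. By (1), $k/m\le\varepsilon/4$. ∎

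From now on $Z$, $A$ and $\ell$ have their final values. Let $Z^*\supseteq Z$ consist of all rows of $Y$ that vanish on the dead columns and satisfy $\ell(x)\le\Theta$. Unlike $Z$, this set has a short description. For $w\in\mathbb R^F$ define
$$\|w\|^2=E[\mathbf 1_Z(w\cdot x)^2]+\lambda\sum_{a\text{ live}}\pi_aw_a^2,\qquad J(w)=E[\mathbf 1_{Z^*}|w\cdot x|].$$
Let $u$ have coordinates $\sqrt{\pi_a}\,w_a$ for live $a$. Then $\|w\|^2=u^{\mathsf T}Au$, and $w\cdot x=u\cdot v$ on $Z^*$.

**Lemma 3** *Suppose $w\in[-V,V]^F$ and $J(w)\ge\varepsilon/4$. Then $\|w\|\le2\sqrt\beta\,J(w)$, and $|w\cdot x|\le2\beta J(w)$ on $Z^*$.*

**Proof:** For every $t>0$,
$$\frac1t\le1+\frac2\tau\Big(\frac1t-\frac1{t+\tau}\Big).$$
This is clear for $t\ge1$, and for $t\le1$ it follows from $t+\tau\le2$. Hence on $Z^*$,
$$v^{\mathsf T}A^{-1}v\le|v|^2+2\Theta/\tau\le(n+2K)/p\le\beta.$$
By Cauchy–Schwarz, $|w\cdot x|\le\sqrt\beta\,\|w\|$ on $Z^*$.

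Also $\lambda nV^2=\varepsilon^2/16\le J(w)^2$. Therefore
$$\|w\|^2\le\sqrt\beta\,\|w\|\,J(w)+J(w)^2.$$
This gives $\|w\|\le(\sqrt\beta+1)J(w)\le2\sqrt\beta\,J(w)$, and both claims follow. ∎

The next lemma is what the modified score buys us. It says that no linear function concentrates on an exception, apart from the contribution of a column that the exception owns.

**Lemma 4** *For every $w$ and every exception $N_i$, there is a $w'$, differing from $w$ only in a live column owned by $N_i$ if there is one, such that*
$$E[\mathbf 1_{N_i\cap Z^*}(w'\cdot x)^2]\le21K\tau\,\|w\|^2.$$

**Proof:** Write $u=u^-+u^+$, where $u^-$ is the projection onto the eigenspaces of $A$ with eigenvalue at most $\tau$. If $N_i$ owns a live column, let $h$ be $u^+$ with that coordinate set to zero. Otherwise let $h=u^+$. Let $w'$ correspond to $u^-+h$ on the live columns and agree with $w$ on the dead ones.

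For $t\le\tau$ we have $1/t\le2\big(1/t-1/(t+\tau)\big)$. So on $Z^*$, Cauchy–Schwarz gives $(u^-\cdot v)^2\le2\Theta\|w\|^2$. Since $\mu(N_i)\le5p$,
$$E[\mathbf 1_{N_i\cap Z^*}(u^-\cdot v)^2]\le10K\tau\|w\|^2.$$

For the other part, $|h|^2\le|u^+|^2\le\|w\|^2/\tau$. Using the sparsity of rows and (B),
$$E[\mathbf 1_{N_i}(h\cdot v)^2]\le n\sum_a h_a^2\,\frac{\mu(N_i\cap a)}{\pi_a}\le n\delta_0|h|^2\le n\tau\|w\|^2.$$
The lemma follows because $2(10K+n)\le21K$. ∎

### 3.2 Finding a rule

Define a correlation and a loss by
$$C(w)=E[\mathbf 1_{Z^*}\,y\,(w\cdot x)],\qquad B(w)=E[\mathbf 1_{Z^*}\max\{0,-y\,(w\cdot x)\}].$$
They satisfy $J=C+2B$. For $t\ge0$, let $\mathrm{cov}(t)$ be the measure of the rows of $Z^*$ with $|w\cdot x|>t$. Let $\mathrm{err}(t)$ be the measure of those with $-y\,(w\cdot x)>t$.

LEARN-TABLE

1. Let $Y$ be the set of all rows, and begin with an empty list of rules.

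2. If $\mu(Y)<\varepsilon$, output the list with default prediction $+1$. Otherwise run REMOVE-OUTLIERS on $Y$.

3. By linear programming, find $w\in[-V,V]^F$ with $C(w)\ge\varepsilon/4$ and $B(w)\le\varepsilon C(w)/8$.

4. Choose $t\ge0$ to maximize $\mathrm{cov}(t)-(4/\varepsilon)\,\mathrm{err}(t)$.

5. Append the rule "if $x$ vanishes on the dead columns, $\ell(x)\le\Theta$ and $|w\cdot x|>t$, predict the sign of $w\cdot x$." Remove the rows it covers from $Y$ and go back to 2.

**Theorem 1** *On an admissible table, LEARN-TABLE runs in time polynomial in the bit length of the table and parameters. It outputs at most $12K/p$ rules, and misclassifies at most a $5\varepsilon/4$ fraction of the rows.*

**Proof:** We first show that step 3 is feasible. Start from $w^0$, and choose the weights of the live owned columns to minimize $E[\mathbf 1_{Z^*}(w\cdot x)^2]$. Call the result $w^*$. Its values outside the exceptions are those of $w^0$.

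If there are live owned columns, let $c$ be one with $|w^*_c|$ largest. The minimizer satisfies $E[\mathbf 1_{Z^*}x_c\,(w^*\cdot x)]=0$. The coefficient of $w_c^*$ in this equation is at least $\rho\pi_c/4$. By (B), the other live owned columns contribute at most $r\delta_0\pi_c|w_c^*|$ in absolute value. The remaining columns contribute at most $nU\mu(c)\le5nU\pi_c$. Since $r\delta_0\le\rho/8$, we obtain $|w_c^*|\le40nU/\rho=V$. Thus $w^*\in[-V,V]^F$.

By (C) and Lemma 2,
$$J(w^*)\ge\varepsilon/2-5rp\ge0.4\,\varepsilon,$$
so Lemma 3 applies to $w^*$.

The bound of Lemma 4 holds for $w^*$ itself. Indeed, changing the weight of the column owned by $N_i$ affects only rows of $N_i$, and by minimality it cannot decrease the sum of squares over $N_i\cap Z^*$. So Cauchy–Schwarz and Lemma 3 give
$$E[\mathbf 1_{N_i\cap Z^*}|w^*\cdot x|]\le\sqrt{105K\tau p}\cdot2\sqrt\beta\,J(w^*)\le40K\sqrt\tau\,J(w^*)=\frac{\varepsilon J(w^*)}{10r}.$$
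Only exceptions contribute to the loss. Hence $B(w^*)\le\varepsilon J(w^*)/10$ and $C(w^*)\ge0.8\,J(w^*)$, which imply both inequalities in step 3.

Now let $w$ be any solution found in that step. Then $J(w)\ge\varepsilon/4$ and $B(w)\le\varepsilon J(w)/8$. By Lemma 3, $|w\cdot x|$ is at most $T=2\beta J(w)$ on $Z^*$. Therefore
$$\int_0^T\Big(\mathrm{cov}(t)-\frac4\varepsilon\,\mathrm{err}(t)\Big)\,dt=J(w)-\frac4\varepsilon B(w)\ge\frac{J(w)}2.$$
The maximum in step 4 is thus at least $1/(4\beta)=p/(12K)$. The new rule covers at least this measure, and errs on at most an $\varepsilon/4$ fraction of the rows it covers. The default handles measure less than $\varepsilon$. This proves the bounds on length and error.

For the running time, REMOVE-OUTLIERS deletes at most $m$ rows. The square roots cancel in $\ell(x)$, so its evaluation needs only inverses of rational matrices of polynomial bit length. Step 3 uses one auxiliary variable per row. In step 4 it suffices to try 0 and the values $|w\cdot x|$. ∎

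Each rule is determined by four polynomial inequalities of degree at most two in $x$. (The test on dead columns is $\sum_{a\text{ dead}}x_a^2\le0$.) By the standard bound for Boolean combinations (Blumer et al., 1989), the possible outputs form a class of VC dimension polynomial in $|F|$ and $K/p$. Uniform convergence (Vapnik and Chervonenkis, 1971) gives the following consequence.

> Fix a map from examples to rows, and form a table from a sufficiently large independent sample, of size polynomial in $n$, $1/\varepsilon$ and $1/p$. With probability at least $0.98$, if the table is admissible then the output has true error at most $2\varepsilon$. $(*)$

## 4 Learning in an infinite attribute space

**Theorem 2** *There is an absolute constant $c$ with the following property. Let $\delta=(\varepsilon/(2nrb))^c$, and let $p\le\delta$ be given. Under every $(p,\delta)$-loose distribution, halfspaces with $r$ relevant attributes and arbitrary weights can be PAC learned to error $\varepsilon$ in time polynomial in $n,r,b,1/\varepsilon$ and $1/p$.*

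**Proof:** We begin with the standard bound on weights. The target is determined by its values on the finite box of integer vectors on $R$ with entries of absolute value less than $2^b$. After a small shift of the threshold and a rescaling, the inequalities $f_T(x)(w\cdot x-\theta)\ge1$ hold throughout the box. This system has full column rank, so its feasible region has a vertex. Cramer's rule, followed by clearing denominators, gives an integer solution with entries at most $((r+1)2^b)^{r+1}$ in absolute value.

Add to every example a new attribute of value 1 and weight $-\theta$. The distribution remains $(p,\delta)$-loose because $p\le\delta$.

We apply Section 3 with $b(n+1)$ in place of $n$, with $\varepsilon/2$ in place of $\varepsilon$, and with $U=((r+1)2^b)^{r+2}$. Choose $c$ large enough that $\delta\le\delta_0/4$.

Draw a first sample whose empirical frequencies satisfy $|\hat P(a)-P(a)|\le p/2$ for all attributes, with probability at least $0.98$. A polynomial sample suffices although the vocabulary is infinite. If the events "$a$ is present" shatter $d$ examples, each of those examples has at least $2^{d-1}$ attributes, so the VC dimension is at most $1+\log_2(n+1)$.

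Retain the attributes with $\hat P(a)\ge p$. For each, create columns $(a,1),\ldots,(a,b)$, all with $\pi_{(a,j)}=\hat P(a)$. An example with $2^{j-1}\le|x_a|<2^j$ gets entry $x_a/2^j$ in column $(a,j)$ and zero in the other columns of $a$. The numbers $\pi_{(a,j)}$ sum to at most $b(n+1)$.

Form the table from a second sample. For each relevant attribute that was not retained, let the examples containing it be an exception. These exceptions own no columns. Giving column $(a,j)$ the weight $2^jw_a$ verifies (C).

A retained attribute has $\max\{P(a),p\}\le1.5\,\hat P(a)$, and any other has $\max\{P(a),p\}\le1.5\,p$. Two columns of the same attribute are disjoint. So for distinct columns $g,g'$, looseness gives
$$P(g\cap g')\le2.25\,\frac{\delta}{p}\,\pi_g\pi_{g'},\qquad P(N_i\cap g)\le2.25\,\delta\pi_g,\qquad P(N_i)\le1.5\,p.$$
These are polynomially many events. A second sample of polynomial size estimates all their probabilities to within $\delta p$, with probability at least $0.98$. Since $\pi_g\ge p$ and $4\delta\le\delta_0$, conditions (A) and (B) follow. Theorem 1 and $(*)$ complete the proof. ∎

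**Corollary 1** *Let $\Lambda\ge1$ and $0<\alpha\le1/2$ be given, and suppose that all distinct attributes satisfy*
$$P(a,a')\le\Lambda\,\big(P(a)P(a')\big)^{1/2+\alpha}.$$
*Then halfspaces with $r$ relevant attributes, including decision lists of length $r$, can be PAC learned in time $(2\Lambda nrb/\varepsilon)^{O(1/\alpha)}$.*

**Proof:** Let $Q=\max\{P(a),p\}\max\{P(a'),p\}$, so that $Q\ge p^2$. Then
$$P(a,a')\le\Lambda Q^{1/2+\alpha}\le\Lambda p^{2\alpha-1}Q.$$
The distribution is therefore $(p,\Lambda p^{2\alpha})$-loose for every $p$. Apply Theorem 2 with $p$ the largest power of $1/2$ not exceeding $(\delta/\Lambda)^{1/(2\alpha)}$. ∎

For instance, the hypothesis holds with $\alpha=1/2$ for any mixture of pairwise independent distributions whose mixing weights are at least $1/\Lambda$. It continues to hold if we add attributes of frequency at least $1/\Lambda$ that depend on the others in any way. It also holds, with $\alpha=1/2$ and $\Lambda=1$, for the distribution under which Boyle et al. conjecture parities to be pseudorandom.

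## 5 Allowing thresholds on real features

A vector $z\in\mathbb R^n$ has infinitely many attributes of the form "$z_j\ge t$", known as *decision stumps*. Consider a target that is a halfspace over $r$ stumps. Discretizing the axes creates the same difficulty as discarding rare attributes: a finer grid has fewer wrong labels, but proportionally more columns.

**Theorem 3** *Let $\Lambda\ge1$ and $0<\alpha\le1$ be given. Suppose each coordinate of $z$ has an atomless distribution. Suppose also that for all $j\ne k$, all $q>0$ and all intervals $I,I'$ with $P(z_j\in I)\le q$ and $P(z_k\in I')\le q$,*
$$P(z_j\in I,\ z_k\in I')\le\Lambda q^{1+\alpha}.$$
*Then halfspaces over $r$ stumps, with arbitrary weights, can be PAC learned in time $(2\Lambda nr/\varepsilon)^{O(1/\alpha)}$, counting a comparison of two reals as one step.*

**Proof:** Apply Section 3 with accuracy $\varepsilon/2$ and $U=(2r+2)^{r+2}$. Let $p$ be the largest power of $1/2$ with $p^\alpha\le\delta_0/(32\Lambda)$. In particular $p\le\delta_0$.

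Use a first sample to divide each axis into $1/(2p)$ intervals containing equally many sample points. With a polynomial sample, every interval has probability at most $4p$, except with probability $0.02$. Make the indicator of each interval a column, with $\pi_a=p$.

Columns on the same axis are disjoint. Two columns on different axes occur together with probability at most $16\Lambda p^{1+\alpha}\le\delta_0p/2$. So in a second sample of polynomial size, with probability at least $0.98$, every column has measure at most $5p$ and every pair has measure at most $\delta_0p$. This gives (A).

The exceptions are the intervals that contain the threshold of one of the target's stumps on that axis. Each owns its column, and (B) follows from the same bounds.

On every other interval, all the stumps on that axis are constant. Take the integer representation of the target from the proof of Theorem 2, with $b=1$. Give each interval the total weight of the stumps on its axis that equal 1 throughout it, and subtract $\theta$ from the weights on the first axis. This verifies (C). Theorem 1 and $(*)$ finish the proof. ∎

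As in Corollary 1, the inequality in the hypothesis holds for every distribution when $\alpha=0$ and $\Lambda=1$.

## 6 Conclusions

Under a pairwise condition on one band of frequencies, halfspaces can be learned from random examples at a cost that depends on neither the vocabulary nor the weights. If the conjecture of Boyle et al. is true, no such theorem holds for parities, although both classes are easy over a fixed vocabulary.

These results fall short of answering Blum's question, which concerns all example sequences. Our proof needs $\delta$ to be inverse polynomial, while an arbitrary distribution guarantees only $\delta=1$. In that case a constant fraction of the directions can be ill conditioned, and the argument of Lemma 2 no longer applies.

Removing the pairwise assumption may be difficult. Suppose a depth-two threshold circuit of size $s$ computes the inner product modulo 2 of two $k$-bit strings. Fix the second string. Each bottom gate then becomes a stump on a linear form in the first string, and these forms do not depend on the string that was fixed. Thus all $2^k$ parities become halfspaces over $s$ stumps, on $s$ features with a single distribution. By the lower bound for parities of Kearns (1998), a polynomial statistical-query learner for this class under all distributions would force $s=2^{\Omega(k)}$. To our knowledge, no superpolynomial lower bound for inner product against such circuits is known.

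## References

Blum, A. (1992). Learning Boolean functions in an infinite attribute space. *Machine Learning*, 9:373–386.

Blum, A., Frieze, A., Kannan, R., and Vempala, S. (1998). A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22:35–52.

Blum, A., Hellerstein, L., and Littlestone, N. (1995). Learning in the presence of finitely or infinitely many irrelevant attributes. *Journal of Computer and System Sciences*, 50:32–40.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36:929–965.

Boyle, E., Couteau, G., Gilboa, N., Ishai, Y., Kohl, L., and Scholl, P. (2020). Correlated pseudorandom functions from variable-density LPN. In *Proceedings of FOCS*.

Chandrasekaran, G., Meka, R., and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

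Diakonikolas, I., Gouleakis, T., and Tzamos, C. (2019). Distribution-independent PAC learning of halfspaces with Massart noise. In *Advances in Neural Information Processing Systems*.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68:335–373.

Håstad, J. (1994). On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7:484–492.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45:983–1006.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

Klivans, A. and Servedio, R. (2006). Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research*, 7:587–602.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318.

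Long, P. and Servedio, R. (2006). Attribute-efficient learning of decision lists and linear threshold functions under unconcentrated distributions. In *Advances in Neural Information Processing Systems*.

Rivest, R. (1987). Learning decision lists. *Machine Learning*, 2:229–246.

Valiant, L. (1984). A theory of the learnable. *Communications of the ACM*, 27:1134–1142.

Vapnik, V. and Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280.
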